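# ON LINEAR PROGRAMS WITH RANDOM COSTS REVEALED ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

Dyer, Frieze and McDiarmid bounded the expected minimum of a linear program with known constraints and independent random costs. We ask whether their bound survives when each (continuous) variable must be fixed as soon as its own cost is seen. If the variables come in uniformly random order it does, up to an absolute constant, for every constraint matrix and under their hypothesis on the costs. In a prescribed order it can fail by a factor proportional to the number of variables, even with two constraints. For uniform costs, a known order and an integer matrix, we give a replacement bound in terms of subdeterminants.

*Key words:* Random linear program, online algorithm, prophet inequality, Lewis weights, assignment problem.

## 1. Introduction

Let $a_1,\dots,a_n,b\in\mathbb R^m$ be known vectors, and consider the program

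$$\text{minimise }\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad\sum_{j=1}^n x_ja_j=b,\quad x\ge0. \tag{1.1}$$

Write $z^*$ for its minimum value. Dyer, Frieze and McDiarmid [5] proved that if the $c_j$ are independent and uniform on $[0,1]$, and $\hat x$ is a fixed feasible solution, then

$$E(z^*)\le m\max_j\hat x_j. \tag{1.2}$$

Their argument conditions on the optimal basis, which depends on all the costs at once. One of their applications, however, builds a three-dimensional assignment plane by plane without looking ahead, and pays a logarithmic factor. This suggests asking how much of (1.2) is due to foresight.

Suppose then that the indices are presented one at a time, in an order independent of the costs. When $j$ is presented we learn $c_j$ and must choose the real number $x_j\ge0$ irrevocably. A *policy* is a rule for doing so, possibly randomised, whose result satisfies the constraints exactly with probability one. Let $v_{\rm ran}$ be the infimum of the expected costs of policies when the order is uniformly random and is not disclosed in advance. Let $v_{\rm fix}$ be the same quantity when the order is known to be $1,2,\dots,n$.

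**Theorem 1.1.** *There is an absolute constant $K$ such that, if the $c_j$ are independent and uniform on $[0,1]$ and $\hat x$ is any fixed feasible solution to* (1.1), *then*

$$v_{\rm ran}\le Km\max_j\hat x_j .$$

Nothing is assumed about the signs, sizes or conditioning of the columns. Our value of $K$ is very large, and we make no claim about running time. In Section 2 we prove the theorem and extend it to all the cost distributions of [5, Theorem 2.1]. We also show that the right hand side cannot be replaced by a constant multiple of $E(z^*)$, and that fractional values are needed even for the assignment problem.

Section 3 treats a prescribed order. With $m=2$ and $\hat x=(1,\dots,1)$ we can have $v_{\rm fix}\ge n/4$. For an integer matrix of rank $m$ whose $m\times m$ minors are bounded by $\Delta$, the factor $m$ in (1.2) may be replaced by $O(m\log(en/m)+\log\Delta)$. Examples show that both terms are needed.

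The single constraint $\sum x_j=1$ gives the stopping problem of Moser [14], whose value is asymptotic to $2/n$. Thus $K\ge2$. The closest recent work is on prophet inequalities for minimisation. No constant ratio to $E(z^*)$ is possible for general distributions [6]. Positive results are known under hazard rate conditions [13], for convex procurement costs [15], and when extra choices are allowed [2]. These concern a single demand or cardinality constraint.

Many constraints are allowed in online linear programming [1, 7, 8, 11]. That model is harder than ours in that the columns are not known in advance. Its near-optimality guarantees require packing or packing-covering constraints with large right hand sides, or regularity of the distribution of the columns. We know of no earlier online form of (1.2) for general constraints.

## 2. Main results

The following result includes Theorem 1.1, apart from the value of the constant.

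**Theorem 2.1.** *Let $m\le n$, and let $c_1,\dots,c_n$ be independent non-negative random variables with finite means $\mu_1,\dots,\mu_n$. Suppose that, for some $0<\beta\le1$,*

$$E(c_j\mid c_j\ge h)\ge\mu_j+\beta h \tag{2.1}$$

*whenever $h>0$ and $\Pr(c_j\ge h)>0$. Let $\hat x$ be a fixed feasible solution to* (1.1), *indexed so that $\mu_1\hat x_1\ge\dots\ge\mu_n\hat x_n$. Then*

$$v_{\rm ran}\le(4K+1)\beta^{-1}\sum_{i=1}^m\mu_i\hat x_i .$$

We deal with uniform costs first. The unmet part of $b$ will be kept as a combination of the remaining columns, with coefficients held in a band by a logarithmic barrier. We lower the band while the first half of the variables is presented, and then use induction. The barrier is weighted by Lewis weights, as in the interior point method of Lee and Sidford [9]. These weights can jump when a column is removed, so we use their expected future values.

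Assume that no column is zero. For an index set $R$ and positive numbers $d_i$ $(i\in R)$, regard $H(d)=\sum_{i\in R}d_ia_ia_i^{\rm T}$ as an invertible operator on the span of these columns. The *leverage scores*

$$\sigma_i(d)=d_i\,a_i^{\rm T}H(d)^{-1}a_i$$

sum to the dimension of the span. They are unchanged when $d$ is multiplied by a scalar, and $\sigma_i$ is non-increasing in $d_k$ for $k\ne i$. Also, for $a$ in the span,

$$a^{\rm T}H(d)^{-1}a=\min\Big\{\sum_i g_i^2/d_i:\ \sum_i g_ia_i=a\Big\}, \tag{2.2}$$

the minimum being attained at $g_i=d_ia_i^{\rm T}H(d)^{-1}a$.

There is a unique positive vector $\lambda=\lambda(R)$ with $\sigma_i(1/\lambda)=\lambda_i$ for all $i\in R$, where reciprocals are taken coordinatewise. These are the $\ell_1$ *Lewis weights* [10]; see Cohen and Peng [4, Corollary 3.4]. They sum to at most $m$. We put $\lambda_i(R)=0$ for $i\notin R$.

As in [4, Lemma 5.5], $\lambda_i(R)\le\lambda_i(S)$ whenever $i\in S\subseteq R$. Indeed, if $t=\max_{i\in S}\lambda_i(R)/\lambda_i(S)$, then (2.2) gives $\lambda_i(R)^2\le t\lambda_i(S)^2$ for $i\in S$, so that $t^2\le t$. Removing a column cannot increase the sum of the weights, and therefore

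$$\|\lambda(S)-\lambda(S-j)\|_1\le2\lambda_j(S)\qquad(j\in S). \tag{2.3}$$

Our first lemma says how well each column can be represented when the $i$th coefficient has only room $\rho_i$ in which to move.

**Lemma 2.2.** *Let $\kappa\ge2$, and let $\alpha_i\ge\kappa\lambda_i(R)$ and $\rho_i>0$ for $i\in R$. Then there are numbers $\nu_j>0$ and representations $a_j=\sum_{i\in R}g_{ij}a_i$ $(j\in R)$ such that*

$$|g_{ij}|\le\nu_j\rho_i,\qquad\sum_i\alpha_ig_{ij}^2/\rho_i^2\le\nu_j^2, \tag{2.4}$$

*and*

$$\sum_j\nu_j\le2\kappa^{-1/2}\sum_j\alpha_j/\rho_j. \tag{2.5}$$

**Proof.** Put $d_i=\rho_i^2/\tau_i$, and choose $\tau\ge\alpha$ to minimise $\log\det H(d)+\sum\tau_i$. The minimum exists, since the first term decreases only logarithmically in $\max\tau_i$. The derivative with respect to $\tau_i$ is $1-\sigma_i/\tau_i$, where $\sigma=\sigma(d)$. Hence $\sigma_i\le\tau_i$, with equality if $\tau_i>\alpha_i$.

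Let $\nu_j^2=a_j^{\rm T}H(d)^{-1}a_j$ and $g_{ij}=d_ia_i^{\rm T}H(d)^{-1}a_j$. Then $\nu_i^2=\sigma_i/d_i\le\tau_i^2/\rho_i^2$, and the Cauchy–Schwarz inequality gives $|g_{ij}|\le d_i\nu_i\nu_j\le\rho_i\nu_j$. The second part of (2.4) follows from (2.2) and $\alpha\le\tau$.

Write $\lambda=\lambda(R)$ and $t_j=(d_j\lambda_j)^{-1/2}$. We claim that

$$\sum_j\sigma_jt_j\le Y:=\sum_j\lambda_jt_j. \tag{2.6}$$

Fix $\theta>0$ and let $X=\{j:t_j>\theta\}$. Change each $d_j$ to $\theta^{-2}/\lambda_j$, first outside $X$ and then inside $X$. The first change lowers weights outside $X$, and so cannot lower any score in $X$. The second raises weights in $X$, and so cannot raise any score outside $X$. The total score is constant, and the final scores are the $\lambda_j$. Thus $\sum_X\sigma_j\le\sum_X\lambda_j$. Integrating over $\theta$ proves (2.6).

Since $\nu_j=t_j(\sigma_j\lambda_j)^{1/2}\le\frac12t_j(\sigma_j+\lambda_j)$, we have $\sum\nu_j\le Y$. If $\tau_j=\alpha_j$ then

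$$\lambda_jt_j=(\lambda_j\alpha_j)^{1/2}/\rho_j\le\kappa^{-1/2}\alpha_j/\rho_j.$$

Otherwise $\sigma_j=\tau_j>\kappa\lambda_j$, and so $\lambda_jt_j\le\sigma_jt_j/\kappa$. By (2.6) again, $Y\le\kappa^{-1/2}\sum\alpha_j/\rho_j+Y/\kappa$, which gives (2.5). ∎

From now on let $\kappa=1100^2$ and $N=\lceil n/2\rceil$. For $R\subseteq\{1,\dots,n\}$ with $|R|=r\ge N$, define

$$\alpha(R)=2\kappa\,E(\lambda(S)),$$

where $S$ is a uniformly random $N$-subset of $R$.

**Lemma 2.3.** *We have $\alpha_i(R)\ge\kappa\lambda_i(R)$ and $\sum_i\alpha_i(R)\le2\kappa m$. If $r>N$ then also*

$$\frac1r\sum_{j\in R}\alpha(R-j)=\alpha(R),\qquad\sum_{j\in R}\|\alpha(R-j)-\alpha(R)\|_1\le8\kappa m. \tag{2.7}$$

**Proof.** The first inequality holds by monotonicity, since $\Pr(i\in S)\ge\frac12$ for $i\in R$. The second inequality and the identity are immediate.

For the last bound fix $j\in R$. Put $S'=S$ if $j\notin S$. Otherwise put $S'=S-j+k$, with $k$ uniform in $R\setminus S$. Then $S'$ is a uniform $N$-subset of $R-j$. Two applications of (2.3) give

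$$\|\alpha(R-j)-\alpha(R)\|_1\le4\kappa\Big(E(\lambda_j(S))+\frac Nr\,E(\lambda_k(S')\mid j\in S)\Big).$$

Given that $j\in S$, and given $S'$, the index $k$ is uniform in $S'$. So the conditional expectation is at most $m/N$. Now sum over $j$. ∎

**Proof of Theorem 1.1.** We take $K=45\kappa$ and use induction on $n$. The policy $x=\hat x$ deals with $n\le5$, so let $n\ge6$. A variable with $\hat x_j=0$ or $a_j=0$ may be set to zero and deleted. After substituting $x_j=\hat x_jx_j'/4$, we may assume that every $\hat x_j$ equals 4. We must then show that $v_{\rm ran}\le4Km$.

Let $\phi(w)=-\log(1-w^2)$ for $|w|<1$. With $\rho=1-|w|$ we have

$$1/\rho-1\le|\phi'(w)|\le1/\rho, \tag{2.8}$$

$$\phi(w+t)\le\phi(w)+t\phi'(w)+2t^2/\rho^2\qquad(|t|\le\rho/2). \tag{2.9}$$

The second of these comes from $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$. For $|R|\ge N$ define the convex function

$$\Phi_R(z)=\min\Big\{\sum_{i\in R}\big(\alpha_i(R)\phi(w_i)+q_i\big):\ \sum_{i\in R}(w_i+q_i)a_i=z,\ |w_i|<1,\ q_i\ge0\Big\}.$$

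Its value is $+\infty$ if there is no such representation of $z$. Otherwise the minimum is attained, since the sublevel sets are compact.

Put $b_R=\sum_{i\in R}a_i$, $\delta=3/(n-N)$ and $l_r=1+\delta(r-N)$. Thus $l_N=1$, $l_n=4$, and $1\le r\delta\le7$ for $N<r\le n$. Let $V_R(s)$ be the value of $v_{\rm ran}$ for the program with columns $R$ and right hand side $s$. We shall show, for $r=|R|=N,\dots,n$, that

$$V_R(s)\le\Phi_R(s-l_rb_R)+2Km+90\kappa m\,(r-N)/N. \tag{2.10}$$

This suffices. For when $r=n$ and $s=b$, the first term is $\Phi_R(0)=0$ and the last is at most $2Km$.

We may assume that the right hand side of (2.10) is finite. If $r=N$, write $s=\sum(1+w_i+q_i)a_i$ with $(w,q)$ optimal. By the induction on $n$, the part $\sum(1+w_i)a_i$ has value at most $2Km$. Adding $q_i$ to each $x_i$ costs a further $\frac12\sum q_i$. This proves (2.10) for $r=N$.

Now let $r>N$. Put $l=l_{r-1}$ and

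$$z=s-lb_R=(s-l_rb_R)+\delta b_R.$$

Then $\Phi_R(z)$ is finite, since we may add $\delta$ to each $q_i$. Let $(w,q)$ attain it, and write $\alpha=\alpha(R)$ and $\rho_i=1-|w_i|$. The constraints are linear, so there is a multiplier $y$ with

$$u_i:=y^{\rm T}a_i=\alpha_i\phi'(w_i)\le1\qquad(i\in R).$$

Moreover $y$ is a subgradient of $\Phi_R$ at $z$, and so

$$\Phi_R(z)\le\Phi_R(s-l_rb_R)+\delta\sum_{i\in R}u_i. \tag{2.11}$$

Take $\nu_j$ and $g_{ij}$ from Lemma 2.2, and put

$$\varepsilon_j=\|\alpha(R-j)-\alpha\|_1,\qquad\Psi_j=\sum_{i\in R}\big(\alpha_i(R-j)\phi(w_i)+q_i\big).$$

By (2.7), the average of the $\Psi_j$ is $\Phi_R(z)$.

Suppose that $j$ is presented next. We shall take $x_j=q_j+\xi$, where $\xi\ge0$ depends on $c_j$. The new argument of the barrier is

$$z'=s-x_ja_j-lb_{R-j}=\sum_{i\ne j}(w_i+q_i)a_i+ha_j,\qquad h=l+w_j-\xi.$$

Note that $0<l+w_j<5$. Writing $u^+=\max(u,0)$, we claim that $\xi$ can be chosen so that

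$$E\big(c_jx_j+\Phi_{R-j}(z')\big)\le\Psi_j-8u_j^++550\nu_j+11\varepsilon_j. \tag{2.12}$$

*Case 1: $\nu_j>1/52$ or $\varepsilon_j>1$.* Take $\xi=l+w_j$, so that $h=0$. The left hand side of (2.12) is at most $\Psi_j+\frac52$. This is enough, because $u_j^+\le1$ and $550\nu_j+11\varepsilon_j>\frac{21}2$.

*Case 2: $\nu_j\le1/52$ and $\varepsilon_j\le1$.* Put $\eta=2\nu_j$, and $g_i=g_{ij}/(1-g_{jj})$ for $i\ne j$. Since $|g_{jj}|\le\frac12$, (2.4) gives

$$a_j=\sum_{i\ne j}g_ia_i,\qquad|g_i|\le\eta\rho_i,\qquad\sum_{i\ne j}\alpha_ig_i^2/\rho_i^2\le\eta^2.$$

Take $\xi=1/(2\eta)$ if $u_j>0$ and $c_j\le26\eta$, and take $\xi=0$ otherwise. As $26\eta\le1$, we have $E(\xi)=13$ when $u_j>0$. It follows that $|h|\le1/(2\eta)$ always, and that

$$E(c_j\xi)\le169\eta,\quad u_jE(h)\le-8u_j^+,\quad|E(h)|\le13,\quad E(h^2)\le25+\frac{13}{2\eta}\le\frac8\eta.$$

We represent $z'$ by replacing $w_i$ with $w_i+hg_i$ for $i\ne j$. Since $|hg_i|\le\rho_i/2$, this is allowed and (2.9) applies. Write $\alpha'=\alpha(R-j)$. We have $\sum_{i\ne j}\alpha_i\phi'(w_i)g_i=y^{\rm T}a_j=u_j$. Hence (2.8) and $\varepsilon_j\le1$ give

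$$\Big|\sum_{i\ne j}\alpha_i'\phi'(w_i)g_i-u_j\Big|\le\eta,\qquad\sum_{i\ne j}\alpha_i'g_i^2/\rho_i^2\le2\eta^2.$$

The left hand side of (2.12) is therefore at most

$$\Psi_j+169\eta-8u_j^++13\eta+32\eta=\Psi_j-8u_j^++428\nu_j.$$

This establishes (2.12).

By (2.5), (2.8) and Lemma 2.3,

$$550\sum_j\nu_j\le\sum_j\alpha_j/\rho_j\le\sum_j|u_j|+2\kappa m,\qquad11\sum_j\varepsilon_j\le88\kappa m.$$

The next index is uniform in $R$. Averaging (2.12) over $j$ and using (2.11), we obtain

$$E\big(c_jx_j+\Phi_{R-j}(z')\big)\le\Phi_R(s-l_rb_R)+\frac1r\sum_{i\in R}\big(r\delta u_i-8u_i^++|u_i|\big)+\frac{90\kappa m}r.$$

Every term of the sum is non-positive, because $1\le r\delta\le7$. Finally,

$$V_R(s)\le E\big(c_jx_j+V_{R-j}(s-x_ja_j)\big),$$

and so (2.10) for $r-1$ implies (2.10) for $r$. ∎

**Proof of Theorem 2.1.** Let $Q_j$ be the quantile function of $c_j$. On seeing $c_j$ we can generate a uniform variable $U_j$ with $c_j=Q_j(U_j)$, randomising at atoms. Since $\Pr(c_j\ge Q_j(u))\ge1-u$, condition (2.1) gives $(\mu_j+\beta Q_j(u))(1-u)\le\mu_j$. Thus $Q_j(u)\le2\mu_ju/\beta$ for $u\le\frac12$.

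Let $c_j'=U_j$ if $U_j\le\frac12$. Otherwise let $c_j'$ be a fresh uniform variable on $[\frac12,1]$. The $c_j'$ are independent and uniform on $[0,1]$. As $E(c_j\mid U_j>\frac12)\le2\mu_j$, in both cases

$$E(c_j\mid c_j')\le4\beta^{-1}\mu_jc_j'.$$

Set $x_j=\hat x_j$ if $j\le m$ or $\mu_j=0$. Apply Theorem 1.1 to the rest of the program, with variables $\mu_jx_j$ and costs $c_j'$. This gives

$$v_{\rm ran}\le\sum_{i\le m}\mu_i\hat x_i+4\beta^{-1}Km\,\mu_m\hat x_m,$$

and the result follows. ∎

As in [5], inequality constraints are covered by requiring their left hand sides to take the values they have at $\hat x$.

**Examples.** All costs here are independent and uniform on $[0,1]$.

(1) *Multidimensional matching and assignment.* Take a $d$-dimensional array of variables, of side $k$. If every slice obtained by fixing one subscript must sum to one, then $v_{\rm ran}\le Kdk^{2-d}$. If instead every line must sum to one, then $v_{\rm ran}\le Kdk^{d-2}$.

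The cheapest entries in a family of parallel slices or lines show that $E(z^*)$ is at least $k/(k^{d-1}+1)$ and $k^{d-1}/(k+1)$ respectively. So in both cases $v_{\rm ran}\le2Kd\,E(z^*)$.

(2) *Fractional perfect matching.* In any $k$-regular graph with vertex set $V$ we have $v_{\rm ran}\le K|V|/k$. The cheapest edge at each vertex gives $E(z^*)\ge|V|/(2k+2)$, and so $v_{\rm ran}\le4K\,E(z^*)$.

(3) *Integer solutions.* The $k\times k$ assignment program has $v_{\rm ran}\le2K$, and its vertices are integral. Nevertheless, in any order, a policy using only the values 0 and 1 has expected cost at least $\frac18\lfloor\log_2k\rfloor$.

To see this, consider the first moment at which exactly $2r$ rows are unmatched. At most $4r^2$ entries are still usable, and their costs have not been seen. The next $r$ entries accepted cost at least as much as the $r$ cheapest of these. Their expected cost is thus at least $r(r+1)/(2(4r^2+1))\ge\frac18$. Now sum over $r=1,2,4,\dots$ with $2r\le k$.

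(4) *Comparison with $E(z^*)$.* Take variables $x_i,x_i'$ $(i=1,\dots,k)$ with constraints $x_i=x_i'$ and $\sum x_i=1$. Here $z^*$ is the least of $k$ independent sums of two costs, so $E(z^*)=O(k^{-1/2})$. But the later variable of each pair is determined before its cost is seen, and so $v_{\rm ran}\ge\frac12$.

## 3. Solving programs in a prescribed order

We turn to $v_{\rm fix}$. The costs in this section are independent and uniform on $[0,1]$, and logarithms are natural.

**Theorem 3.1.** *Suppose that the constraint matrix of* (1.1) *is an integer matrix of rank $m$ whose $m\times m$ minors have absolute value at most $\Delta$. Then, for independent uniform $[0,1]$ costs and any fixed feasible solution $\hat x$,*

$$v_{\rm fix}\le\big(36m\log(en/m)+12\log\Delta\big)\max_j\hat x_j .$$

We can no longer average over the next column. Instead we prescribe the distribution of the unmet right hand side, as Liu, Sah and Sawhney [12] do for partial sums in online vector balancing. The cost of each step is charged to the growth of a volume, much as Cohen, Musco and Pachocki [3] use a determinant in online row sampling. A single step is a one-dimensional problem, which we leave to Lemma 3.2.

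**Proof.** Scale so that $\max\hat x_j=1$. Set $x_j=\hat x_j$ whenever $\hat x_j<m/n$, at a total expected cost of at most $m/2$. Remove these columns, and remove any remaining zero columns by setting their variables to zero. Replace each other $a_j$ by $\hat x_ja_j$. The corresponding change of variables can only increase the objective.

We now have columns $a_1,\dots,a_{n'}$ of rank $r\le m$, where $n'\le n$, and right hand side $b=\sum a_j$. We may assume $r\ge1$. For a basis $B$ among these columns, let $\operatorname{vol}B$ be the $r$-dimensional volume of its parallelepiped. Any two such bases can be completed to bases of $\mathbb R^m$ by the same columns of the original matrix. Hence

$$\operatorname{vol}B/\operatorname{vol}B'\le\Delta(n/m)^m. \tag{3.1}$$

Let $L_j$ be the span of the columns after the $j$th. Working backwards from $C_{n'}=\{0\}$, we define polytopes $C_j$ of full dimension in $L_j$.

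(a) If $a_j\notin L_j$, let $C_{j-1}=C_j+[0,1]a_j$.

(b) If $a_j\in L_j$, let $D$ be the orthogonal projection of $C_j$ along $a_j$, and write

$$C_j=\{y+(\psi(y)+t)a_j:\ y\in D,\ 0\le t\le\ell(y)\}.$$

Here $\psi$ is convex, while $\psi+\ell$ and $\ell$ are concave. Put $M_i=\int_D\ell^i$, using counting measure if $D$ is a point, and let $p_j=M_1/M_2$. We obtain $C_{j-1}$ by replacing $\ell$ with $(1+p_j)\ell$. This is again a convex polytope, and its volume is $1+p_j$ times that of $C_j$.

In case (b) we shall need the standard inequality

$$M_0M_3\le3M_1M_2. \tag{3.2}$$

To check it, let $Q(t)$ be the proportion of $D$ on which $\ell\ge t$. By the Brunn–Minkowski inequality $Q$ is log-concave, and $Q(0)=1$. So $Q(s+t)\le Q(s)Q(t)$. Multiplying by $s$ and integrating over $s,t\ge0$ gives (3.2).

Choose independent uniform points $P_1,P_2$ in $C_0$, independently of the costs. We first solve the program with right hand side $P_1+P_2$. Step $j$ starts with two independent uniform points of $C_{j-1}$. It ends with two independent uniform points of $C_j$, whose sum is smaller by $x_ja_j$.

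In case (a), we remove from each point its component along $a_j$, and let $x_j$ be the sum of the two coefficients. Then $E(x_j)=1$ and $E(c_jx_j)=\frac12$.

In case (b), let the points have coordinates $(y_1,t_1)$ and $(y_2,t_2)$, and write $p=p_j$. Each $y_i$ has density $\ell/M_1$, just as for a uniform point of $C_j$. Given $y_1,y_2$, the $t_i$ are independent and uniform on $[0,(1+p)\ell_i]$, where $\ell_i=\ell(y_i)$.

Apply Lemma 3.2 to $X=t_1+t_2$, and put $x_j=(X-W(c_j))^+$. Then $X-x_j$ is distributed as a sum of independent uniform variables on $[0,\ell_1]$ and $[0,\ell_2]$. Draw the new coordinates $t_1,t_2$ from the conditional law of two such variables given their sum. The new points have the required distribution. Also $E(x_j)=pM_2/M_1=1$, and by Lemma 3.2 and (3.2),

$$E(c_jx_j)\le\frac{p^2}{1+p}\cdot\frac{2M_0M_3+6M_1M_2}{M_1^2}\le\frac{12p}{1+p}\le12\log(1+p).$$

At the end $\sum x_ja_j=P_1+P_2$, and therefore $E(P_1+P_2)=b$. Now replace each $x_j$ by its conditional expectation given all the costs. This depends only on $c_1,\dots,c_j$. The expected cost is unchanged, and the constraints now hold with right hand side $b$. We thus have a policy, of expected cost at most

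$$\frac m2+12\sum_{(b)}\log(1+p_j)=\frac m2+12\log\frac{\operatorname{vol}C_0}{\operatorname{vol}B_0}, \tag{3.3}$$

where $B_0$ is the basis formed by the columns in case (a).

It remains to bound $\operatorname{vol}C_0$. A uniform point of $C_j$ becomes one of $C_{j-1}$ on adding a uniform multiple of $a_j$ in case (a), or on multiplying $t$ by $1+p_j$ in case (b). So a uniform point of $C_0$ can be written as $\sum\xi_ja_j$, with $\xi_j\ge0$ and $E(\xi_j)=\frac12$. With probability at least $\frac12$ we have $\sum\xi_j\le n$.

Any point with such a representation has one supported on a basis $B$, as we see by minimising $\sum\xi_j$. It therefore lies in the simplex with vertices $0$ and $na_j$ $(j\in B)$. Hence

$$\operatorname{vol}C_0\le2\,\frac{n^r}{r!}\binom nr\max_B\operatorname{vol}B\le2(en/m)^{2m}\max_B\operatorname{vol}B.$$

By (3.1), the logarithm in (3.3) is at most $3m\log(en/m)+\log\Delta+\log2-m$. Adding the initial $m/2$, and noting that $m+12(\log2-m)<0$, we obtain the theorem. ∎

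**Lemma 3.2.** *Let $\ell_1,\ell_2,p>0$, and let $Y$ be a sum of independent uniform variables on $[0,\ell_1]$ and $[0,\ell_2]$. Let $X$ be distributed as $(1+p)Y$, and let $c$ be uniform on $[0,1]$ and independent of $X$. Then there is a function $W$ such that $\min(X,W(c))$ is distributed as $Y$ and*

$$E\big(c\,(X-W(c))^+\big)\le\frac{p^2}{1+p}\cdot\frac{(\ell_1+\ell_2)^3}{\ell_1\ell_2}.$$

**Proof.** Put $k_i=(1+p)\ell_i$, and suppose $k_1\ge k_2$. Let $f$ be the density of $X$, and let $F(t)=\Pr(X>t)$ and $G(t)=\Pr(Y>t)$. On the intervals $[0,k_2]$, $[k_2,k_1]$ and $[k_1,k_1+k_2)$, the hazard rate $\gamma=f/F$ equals respectively

$$\frac{2t}{2k_1k_2-t^2},\qquad\frac2{2k_1+k_2-2t},\qquad\frac2{k_1+k_2-t}.$$

Thus $\gamma$ is increasing. Integrating over the three intervals in turn gives

$$\int f\gamma\le\frac{1+\log(2k_1/k_2-1)+2}{k_1}\le\frac2{k_1}+\frac2{k_2}. \tag{3.4}$$

The hazard rate of $Y$ is $(1+p)\gamma((1+p)t)\ge\gamma(t)$. Therefore $J=1-G/F$, extended by the value 1 for $t\ge\ell_1+\ell_2$, is a distribution function. Let $W$ be its quantile function. Then $\Pr(\min(X,W(c))>t)=F(t)(1-J(t))=G(t)$. Furthermore

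$$E\big(c\,(X-W(c))^+\big)=\int E\big(c\,1_{\{W(c)\le t\}}\big)F(t)\,dt=\frac12\int J^2F\le2\int(\sqrt F-\sqrt G)^2 .$$

With $d=p(\ell_1+\ell_2)$ we have $F(t+d)\le G(t)\le F(t)$. So by the Cauchy–Schwarz inequality,

$$\big(\sqrt{F(t)}-\sqrt{G(t)}\big)^2\le\Big(\int_t^{t+d}\frac f{2\sqrt F}\Big)^2\le\frac d4\int_t^{t+d}f\gamma,$$

where the integrands are taken to be zero when $F=0$. The expectation is thus at most $\frac12d^2\int f\gamma$, and (3.4) completes the proof. ∎

We finish by showing that both terms in Theorem 3.1 are needed.

**Theorem 3.3.** *Let the costs be independent and uniform on $[0,1]$.*

(i) *If $m=2$, $a_j=(1,3^{n-j})^{\rm T}$ and $b=\sum a_j$, then $v_{\rm fix}\ge n/4$.*

(ii) *Suppose that the variables $x_{it}$ are presented in stages $i=1,\dots,k$. Suppose that the constraints include $\sum_tx_{it}=M$ for each $i$, and $\sum_ix_{it}=1$ for each $t$. Then every policy has expected cost at least $\frac M2(1+\frac12+\dots+\frac1k)$, even if it sees all the costs of a stage together.*

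**Proof.** (i) By the second constraint, $\sum_{i\ge j}3^{j-i}x_i$ is determined before $c_j$ is seen. Hence

$$E\big((c_j-\tfrac12)x_j\big)=-\sum_{i>j}3^{j-i}E\big((c_j-\tfrac12)x_i\big)\ge-\tfrac12\sum_{i>j}3^{j-i}E(x_i).$$

Summing over $j$ and using $\sum x_j=n$ gives an expected cost of at least $n/2-n/4$.

(ii) Fix $i$, and let $r=k-i+1$ and $h=1/r$. The variables

$$\theta_t=\min(c_{it},h)-(h-h^2/2)$$

have mean zero and are at most $h^2/2$. The sum $\sum_{i'\ge i}x_{i't}$ is determined before stage $i$, and so

$$E\Big(\sum_t\theta_tx_{it}\Big)=-E\Big(\sum_t\theta_t\sum_{i'>i}x_{i't}\Big)\ge-(r-1)Mh^2/2.$$

Since $c_{it}\ge h-h^2/2+\theta_t$, stage $i$ has expected cost at least $M(h-rh^2/2)=M/(2r)$. Now sum over $i$. ∎

In (i), with $n\ge2$, we have $\Delta<3^n$. So Theorem 3.1 gives the right order, and the term $\log\Delta$ cannot be dropped. For the same program $v_{\rm ran}\le2K$.

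For the $k\times k$ assignment program, with one redundant constraint deleted, we have $m=2k-1$, $n=k^2$, $\Delta=1$ and $\hat x_j=1/k$. Theorem 3.1 gives $O(\log k)$ in every prescribed order, and (ii) shows that the row-by-row order requires this much.

Finally, apply (ii) with $M=k$ to the $k\times k\times k$ array in which every line sums to one. Any rule that fixes each plane before seeing the later ones has expected cost at least $\frac12k\log k$, even if it may use fractional values. The bound $2k\log k$ for the greedy heuristic in [5, Example (4)] is therefore within a factor of four of the best possible for such rules.
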